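# ε-Nets for the Uniform Distribution: An Almost Tight Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *curved triangle* is an affine image of the set $\{x\ge 0,\ y\ge 0,\ x+y+\lambda xy\le 1\}$, where $\lambda\ge0$. Let $g(\varepsilon)$ be the size of the smallest ε-net for curved triangles under the uniform distribution on the unit square. We prove that, for small ε,

$$\frac{c}{\varepsilon}\cdot\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\ \le\ g(\varepsilon)\ \le\ \frac{C}{\varepsilon}\log\frac1\varepsilon ,$$

the upper bound being the ε-net theorem. To our knowledge, this is the first superlinear lower bound under the uniform distribution for any ranges of bounded description complexity, in any dimension. The bound extends to every distribution that is not singular. It also shows that Danzer's problem has a negative answer once one side of a triangle is allowed to bend.

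## 1. Introduction

The ε-net theorem of Haussler and Welzl [8] exceeds the trivial lower bound $1/\varepsilon$ by a logarithmic factor. The geometric examples known to need this factor all use point sets designed for the purpose. Here we show that almost the whole factor is forced by the ordinary area in a square, for ranges given by two linear inequalities and one quadratic inequality.

A *range space* is a set $X$ with a family of subsets, called *ranges*. Its *VC-dimension* is the largest size of a set all of whose subsets are traces of ranges. If $\mu$ is a probability measure on $X$, then an *ε-net* is a set meeting every range of measure greater than ε. Ranges in $\mathbb R^d$ have *bounded description complexity* if they are defined by boundedly many polynomial inequalities of bounded degree. Such ranges have finite VC-dimension, so the following applies to them (see [8] and [11, Theorem 3.1]).

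**Proposition.** *For ranges of bounded description complexity, every Borel probability measure admits ε-nets of size $O((1/\varepsilon)\log(1/\varepsilon))$.*

We write $|\cdot|$ for area and $\#$ for cardinality.

**Example.** For $\lambda\ge0$ let
$$T_\lambda=\{(x,y):\ x\ge0,\ y\ge0,\ x+y+\lambda xy\le1\}.$$
Then $T_0$ is a triangle, and for $\lambda>0$ its hypotenuse is bent inward into an arc of a hyperbola. The images of these sets under invertible affine maps are the *curved triangles*. For $\lambda>0$ we have
$$|T_\lambda|=\int_0^1\frac{1-x}{1+\lambda x}\,dx\ \ge\ \frac{\log\lambda-1}{\lambda}.\tag{1}$$

Komlós, Pach, and Woeginger [11] proved that the logarithm is needed for abstract range spaces. By analogy with discrepancy theory, they suggested that it should be needed for triangles in the unit square too. For worst-case point sets the geometric question is now settled. Alon [1] found the first superlinear bound. Pach and Tardos [12] obtained the full logarithm for boxes and half-spaces in $\mathbb R^4$. After the work of Balogh and Solymosi [3] and Balogh and Samotij [2], Hoshen and Samotij [9] obtained it for lines in the plane, and hence for triangles.

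Classical discrepancy theory, however, concerns the uniform distribution, and these constructions say nothing about it. Under that distribution, half-spaces and axis-parallel boxes have nets of size $O(1/\varepsilon)$ in every fixed dimension. Whether triangles do is the Danzer–Rogers question. It is equivalent to Danzer's problem from the 1960s, which asks if a set of bounded density can meet every convex set of area one [16]. Finite unions of translated lattices [4] and of cut-and-project sets [16] are known to fail. The difficulty is that the measure is given in advance, while the net may have any structure at all.

Two earlier results are close to ours. Davenport [7] showed that every plane lattice misses a translate of a hyperbolic cross $\{|xy|<\kappa\}$, with $\kappa$ proportional to its determinant. For arbitrary point sets, Bukh, Matoušek, and Nivasch [6] adapted Roth's discrepancy argument [13] to prove a lower bound of order $(1/\varepsilon)\log(1/\varepsilon)$ for stair-convex subsets of the square. They find a point at which a constant fraction of about $\log(1/\varepsilon)$ rectangles are empty, and they discard the others. The resulting ranges have unbounded complexity and infinite VC-dimension. A range of bounded complexity cannot pick out the empty rectangles, so we must make all of them empty at once. Unions of concentric rectangles of equal area also appear in a covering question of Bollobás, Janson, and Riordan [5, Section 12].

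The main result is stated in Section 2. Sections 3–5 contain three independent lemmas, which are combined in Section 6. Section 7 treats single polynomial inequalities, finite point sets, and the curved form of Danzer's problem. We do not settle the case of straight triangles, and a factor $\log\log(1/\varepsilon)$ remains between our bounds.

## 2. A Lower Bound for Curved Triangles

A Borel probability measure on $\mathbb R^d$ is *nonsingular* if its absolutely continuous part is not zero. Every distribution with a density qualifies.

**Theorem 2.1.** *For every nonsingular probability measure $\mu$ on the plane there is a constant $c(\mu)>0$ such that, for all sufficiently small ε, every ε-net for curved triangles has at least*
$$\frac{c(\mu)}{\varepsilon}\cdot\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$$
*points.*

For each ε, the congruent copies of one curved triangle already force this bound.

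**Theorem 2.2.** *There are absolute constants $c,\delta>0$ such that for every sufficiently large $n$ there is a curved triangle $T$ with*
$$|T|\ \ge\ \frac{c\log n}{n\log\log n}$$
*and with the following property. If $N$ is any set of at most $n$ points and $Z\subset[0,1]^2$ is any measurable set with $|Z|\le\delta$, then some congruent copy $T'\subset[0,1]^2$ of $T$ satisfies $T'\cap N=\emptyset$ and $|T'\cap Z|\le|T|/8$.*

*Proof of Theorem 2.1 from Theorem 2.2.* Let $f$ be the density of the absolutely continuous part of $\mu$. Choose $\beta>0$ so that $\{f\ge\beta\}$ has positive area. By Lebesgue's density theorem there is a square $U$ in which $\{f<\beta\}$ has area at most $\delta|U|$. Apply Theorem 2.2, rescaled to $U$. Every set of at most $n$ points then misses a curved triangle of $\mu$-measure at least
$$\frac78\,\beta|U|\,\frac{c\log n}{n\log\log n}.$$
This exceeds ε when $n$ is the integer part of the bound in Theorem 2.1, with $c(\mu)=\beta|U|c/2$. □

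Here is the plan for Theorem 2.2. Place a small square at random, and consider its dyadic rectangles of area about $1/(n\log\log n)$. Each point lies in about $\log n$ of them, one of each shape. We want a point whose rectangles all miss $N$. The expected number of occupied rectangles at a random point may tend to infinity, so a union bound is useless.

In Section 3 we use perfect matchings to construct a random point that avoids occupied rectangles, unless it falls in a somewhat larger rectangle where they are unusually frequent. A union bound does work for these larger rectangles. To show this, we thin out the clusters of $N$ at a small total cost (Section 4) and apply a second-moment estimate to what remains (Section 5).

## 3. Avoiding Marked Dyadic Rectangles

Fix integers $t\ge4$ and $k\ge1$, and put $q=2^t$ and $m=kt$. We work in $[0,1)^2$, and dyadic intervals are half-open.

For integers $0\le u\le v\le m$, a *$(u,v)$-cell* is a dyadic rectangle of width $2^{-u}$ and height $2^{v-m}$. The $(i,i)$-cells are the *tiles of level $i$*, and each has area $2^{-m}$. For $1\le j\le k$, the $((j-1)t,jt)$-cells are the *blocks of rank $j$*, and each has area $q2^{-m}$.

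Suppose that some tiles are *marked*. For $1\le j\le k$, let $M_j$ be the union of the marked tiles with levels in $[(j-1)t,jt]$, and put $M_0=M_{k+1}=\emptyset$. A block $Q$ of rank $j$ is *heavy* if
$$|Q\cap(M_{j-1}\cup M_j\cup M_{j+1})|>|Q|/64 .$$
Let $H$ be the sum of the areas of the heavy blocks of all ranks.

**Lemma 3.1.** *There is a random point $z\in[0,1)^2$ such that*

(i) *$z$ lies in a marked tile with probability at most $H$;*

(ii) *$\operatorname{Prob}(z\in R)\le64|R|$ for every tile $R$.*

*Proof.* By Hall's theorem, a bipartite graph with two parts of size $p$ and minimum degree at least $p/2$ has a perfect matching. Removing such matchings one at a time gives the following fact.

(∗) If $4$ divides $p$ and the minimum degree is at least $3p/4$, then there are $p/4$ edge-disjoint perfect matchings.

Call the tiles of levels $0,t,\dots,kt$ *gates*. A block of rank $j$ splits into $q$ horizontal strips that are gates of level $(j-1)t$, its *entrances*. It also splits into $q$ vertical strips that are gates of level $jt$, its *exits*. The intersection of an entrance and an exit of this block is a *passage of rank $j$*. These passages have area $2^{-m}/q$, and they partition the square. Every tile with level in $[(j-1)t,jt]$ is a union of them. In particular, each one is either contained in $M_j$ or disjoint from it.

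A gate $g$ of level $jt$ is *bad* if $|g\cap(M_j\cup M_{j+1})|>|g|/16$. It is *exempt* if it is an entrance or an exit of a heavy block. It is *usable* if it is exempt or not bad. Every block has at least $3q/4$ usable entrances and at least $3q/4$ usable exits. For a heavy block this is trivial, and for any other block it is Markov's inequality.

*Step 1. We select usable gates so that every block has exactly $q/4$ selected entrances and exactly $q/4$ selected exits.*

At levels $0$ and $m$ this can be done in each block separately. For $0<j<k$, consider a $((j-1)t,(j+1)t)$-cell. It splits into $q$ blocks of rank $j$, and also into $q$ blocks of rank $j+1$. Its gates of level $jt$ are exactly the $q^2$ intersections of a block of the first kind with a block of the second kind. The usable ones are therefore the edges of a bipartite graph on these blocks, with minimum degree at least $3q/4$. Select the edges of the $q/4$ perfect matchings given by (∗).

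*Step 2. In each block we match the selected entrances to the selected exits.*

In a block of rank $j$, join a selected entrance $g$ to a selected exit $g'$ if one of them is exempt or if $g\cap g'$ is disjoint from $M_j$. A selected gate that is not exempt is not bad, so at most $q/16$ of its $q$ passages of rank $j$ lie in $M_j$. Thus this graph has parts of size $q/4$ and minimum degree at least $3q/16$. By (∗) it has $q/16$ edge-disjoint perfect matchings. Choose one of them uniformly at random.

*Step 3. We choose the point.*

The matchings split the selected gates into $2^m/4$ *chains* $g_0,g_1,\dots,g_k$, where $g_{j-1}$ and $g_j$ are matched in a block of rank $j$. Choose a chain uniformly at random. Along a chain, the horizontal sides form a decreasing nested sequence and the vertical sides form an increasing nested sequence. Hence $g_0\cap g_k$ is a square contained in every $g_j$. Let $z$ be its center.

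Every block $Q$ is used by exactly $q/4$ chains, so our chain uses it with probability $q2^{-m}=|Q|$. With probability at least $1-H$ the chain uses no heavy block. In that case none of its gates is exempt, so $g_{j-1}\cap g_j$ misses $M_j$ for every $j$. This proves (i).

A given passage contains $z$ with probability at most $(16/q)\cdot4\cdot2^{-m}$, which is $64$ times its area. Every tile is a union of passages of one rank, and (ii) follows. □

## 4. Thinning a Point Set

In this section we replace each dense cluster by one of its points and a square around the cluster. The construction is a stopping-time argument of Calderón–Zygmund type. Decompositions that weigh mass against length in a similar way were used by Seeger, Tao, and Wright [15].

For a rectangle $R$, let $R^*$ be the closed rectangle obtained by dilating $R$ by the factor $3$ about its center. Write $r(D)$ for the side length of a square $D$.

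**Lemma 4.1.** *Let $N$ be a set of at most $n$ points in the plane, and let $\nu>0$. There are sets $N_s\subset N$ and finite families $\mathcal D_s$ of dyadic squares, for $s\in\mathbb Z$, such that $N_s\subset N_{s+1}$ and the following hold.*

(i) *Every dyadic square of side $r$ contains at most $1+2^sr+\nu r^2$ points of $N_s$.*

(ii) *The squares of $\mathcal D_s$ cover $N\setminus N_s$, and each of them contains a point of $N_s$.*

(iii) $\displaystyle\sum_{s\in\mathbb Z}2^s\sum_{D\in\mathcal D_s}r(D)\le2n$.

(iv) *The union $\Omega$ of the squares $D^*$, over all $s$ and all $D\in\mathcal D_s$, has area at most $9n/\nu$.*

*Proof.* For all sufficiently large $s$ we can take $N_s=N$ and $\mathcal D_s=\emptyset$. We then go downward, beginning stage $s$ with $P=N_{s+1}$ and $\mathcal D=\mathcal D_{s+1}$. Throughout, the squares of $\mathcal D$ are disjoint, they cover $N\setminus P$, and each contains exactly one point of $P$.

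Suppose that a dyadic square $D$ of side $r$ contains more than $1+2^sr+\nu r^2$ points of $P$. It has at least two such points, so it does not lie inside a member of $\mathcal D$. Every member of $\mathcal D$ is therefore inside $D$ or disjoint from it. Delete all but one of the points of $P\cap D$, remove the members of $\mathcal D$ inside $D$, and add $D$ to $\mathcal D$. When no such square remains, put $N_s=P$ and $\mathcal D_s=\mathcal D$. This gives (i) and (ii).

A square of side $r$ created at stage $s$ contributes at most $\sum_{s'\le s}2^{s'}r=2\cdot2^sr$ to the sum in (iii). More than $2^sr$ points were deleted when it was created. No point is deleted twice, so (iii) holds.

Finally, every square $D$ ever created contains more than $\nu|D|$ points of $N$. The maximal ones are disjoint, so their total area is at most $n/\nu$. Their dilates cover $\Omega$, which gives (iv). □

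## 5. Points in a Random Rectangle

We next show that a thinned set rarely has too many points in a randomly placed rectangle. The proof combines the energy computation in Kaufman's proof of the projection theorem [10] with Roth's comparison of strips of two widths [14]. Sets of rigid motions are measured by the product of the Lebesgue measures on the rotation angle and on the translation vector.

**Lemma 5.1.** *There is an absolute constant $C_0$ with the following property. Let $\theta,\nu>0$, and let $P$ be a finite set having at most $1+\theta r+\nu r^2$ points in every dyadic square of side $r$. Let $R$ be a rectangle with sides $a\ge b$, and suppose that*
$$\nu ab\ge G\quad\text{and}\quad\nu a\ge G\theta\qquad\text{for some }G\ge1 .$$
*Then the motions that carry $R$ to a rectangle containing more than $C_0\nu ab$ points of $P$ have measure at most*
$$C_0\,\frac{\#P}{\nu}\cdot\frac{\log(2a/b)}{\sqrt G}.$$

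*Proof.* All implied constants are absolute. A set of diameter at most $r$ contains $O(1+\theta r+\nu r^2)$ points of $P$. Put $h=\max(b,a/\sqrt G)$. Then $h\le a$, $\nu h^2\ge1$, and $\nu h\ge\theta$. So for $r\ge h$ the preceding bound is $O(\nu r^2)$.

Partition the plane into squares of side $a$. Fix one of them, $E$, and let $P_E=P\cap E$. Write a line as $\{x:\ x\cdot e_\varphi=\xi\}$, where $e_\varphi=(\cos\varphi,\sin\varphi)$, $0\le\varphi<\pi$, and $\xi\in\mathbb R$. Define
$$\kappa_\sigma(x)=\frac{\sigma}{\pi(\sigma^2+x^2)},\qquad F_\sigma(\varphi,\xi)=\sum_{p\in P_E}\kappa_\sigma(\xi-p\cdot e_\varphi).$$

The part of $E$ in a strip of width $h$ is covered by $O(a/h)$ sets of diameter at most $2h$. It therefore contains $O(\nu ah)$ points of $P_E$. Summing over parallel strips gives $F_h\le C_1\nu a$ everywhere, for an absolute constant $C_1$.

Call a line *rich for $E$* if more than $4(C_1+1)\nu ab$ points of $P_E$ lie within distance $b/2$ of it. We have $\kappa_b(x)\ge1/(4b)$ for $|x|\le b/2$. So every rich line satisfies
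$$F_b-F_h>\nu a.\tag{2}$$
If $h=b$, there are no rich lines. Suppose then that $h=a/\sqrt G>b$.

We use the identities
$$\kappa_\sigma*\kappa_\tau=\kappa_{\sigma+\tau},\qquad\int_0^\pi\kappa_\sigma(d\cos\varphi)\,d\varphi=\frac1{\sqrt{d^2+\sigma^2}}=:K_d(\sigma).$$
With $d$ denoting the distance between $p$ and $p'$, they give
$$\iint(F_b-F_h)^2\,d\xi\,d\varphi=\sum_{p,p'\in P_E}\bigl(K_d(2b)-2K_d(b+h)+K_d(2h)\bigr).$$
Since $K_d(b+h)\ge K_d(2h)$, each term is at most
$$K_d(2b)-K_d(2h)\le\min\left(\frac1{\max(d,b)},\ \frac{2h^2}{d^3}\right).$$

Fix $p$, and group the points $p'$ by their distance from $p$.

- Those with $d\le b$, including $p$ itself, contribute $O(1/b+\theta+\nu b)$.
- A shell $r<d\le2r$ with $b\le r\le h$ contributes $O(1/r+\theta+\nu r)$.
- A shell $r<d\le2r$ with $r>h$ contributes $O(\nu h^2/r)$.

Put $\eta=\log(2a/b)/\sqrt G$. Summing over $r=b,2b,4b,\dots$, we get the total
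$$O\bigl(1/b+\theta\log(2a/b)+\nu h\bigr)=O(\nu a\eta).$$
By (2) and Chebyshev's inequality, the lines rich for $E$ have measure $O(\eta\,\#P_E/(\nu a))$.

A copy of $R$ meets at most nine of the squares $E$. If it contains more than $36(C_1+1)\nu ab$ points of $P$, then its long axis is rich for one of the squares that it meets. Once the axis is given, the positions along it in which the copy meets $E$ have measure $O(a)$. Summing over $E$ gives the bound $O(\eta\,\#P/\nu)$. □

## 6. Finding an Empty Curved Triangle

*Proof of Theorem 2.2.* Let $\gamma\le1/10$ be a small positive absolute constant, to be fixed below, and let $n$ be large in terms of $\gamma$. Put
$$t=\lceil5\log_2\log_2n\rceil,\qquad q=2^t,\qquad k=\left\lfloor\frac{\log_2n}{t}\right\rfloor,\qquad m=kt,$$
$$\nu=\frac n\gamma,\qquad A=\frac{\gamma^2}{tn},\qquad L=\sqrt{2^mA}.$$
Then $q\ge m^5$, $\nu A=\gamma/t$, and $L\le1/10$. Take $T=L\cdot T_\lambda$ with $\lambda=2^{m+1}$. By (1),
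$$|T|\ge Am/4,$$
which has the required order of magnitude.

Apply Lemma 4.1 to $N$ and $\nu$. Let $S$ be a square of side $L$ with a uniformly random orientation, whose center is chosen independently and uniformly in $[1/4,3/4]^2$. Then $S^*\subset[0,1]^2$. Given the orientation, the translation vector has density at most $4$.

Transfer the cells of Section 3 to $S$ by a similarity. Every tile now has area $A$. The *relative area* of a subset of $S$ is its area divided by $L^2$.

Let $w_i$ be the shorter side of a tile of level $i$, and let $\ell_i=A/w_i$ be the longer side. Define the integer $s_i$ by
$$2^{s_i}\le1/w_i<2^{s_i+1}.$$
Since $w_i=L2^{-\max(i,m-i)}$, no integer occurs more than twice among the $s_i$.

Mark a tile $R$ of level $i$ if at least one of the following holds:

(a) the boundary of $R^*$ meets the boundary of a square of $\mathcal D_{s_i}$;

(b) $R^*$ contains a point of $N_{s_i}\setminus N_{s_i-t}$;

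(c) $i=\lfloor m/2\rfloor$ and $R\subset\Omega$;

(d) $R^*$ contains a point of $N_{s_i-t}$.

For $z\in S$, let $R_i(z)$ be the tile of level $i$ containing $z$. Let $H$ be the sum of the relative areas of the heavy blocks. We make two claims.

(I) *If $z$ lies in no marked tile, then $R_i(z)^*\cap N=\emptyset$ for every $i$.*

(II) *The expectation of $H$ is at most $1/10$.*

*Proof of* (I). Let $R=R_i(z)$. By (b) and (d), $R^*$ contains no point of $N_{s_i}$. If it contains another point of $N$, then it meets a square $D\in\mathcal D_{s_i}$. By (a) their boundaries are disjoint, so one of $R^*$ and $\overline D$ contains the other. Since $D$ has a point of $N_{s_i}$, we must have $R^*\subset\overline D$.

It follows that $z\in\overline D$ and that the diameter of $R$ is less than $r(D)$. The tiles of level $\lfloor m/2\rfloor$ have the smallest diameter of all. So the one containing $z$ lies in $D^*\subset\Omega$, and it is marked by (c). This is a contradiction.

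*Proof of* (II). We first bound the expected sum of the relative areas of the tiles marked by (a), (b), or (c).

The translations that make a segment of length at most $3\ell_i$ meet a fixed segment of length $r$ form a parallelogram of area at most $3\ell_ir$. There are sixteen pairs of sides to consider, and $\ell_i<2A\,2^{s_i}$. So a given tile of level $i$ satisfies (a) with probability at most
$$384\,A\,2^{s_i}\sum_{D\in\mathcal D_{s_i}}r(D).$$
By Lemma 4.1(iii), the sum of these bounds over $i$ is at most $1536An$.

A given tile satisfies (b) with probability at most $36A\cdot\#(N_{s_i}\setminus N_{s_i-t})$. A point belongs to $N_s\setminus N_{s-t}$ for at most $t$ values of $s$. So the sum over $i$ is at most $72Atn$.

Condition (c) concerns only one level, where it has probability at most $4|\Omega|\le36\gamma$.

Together these contributions are $O(\gamma)$. Say that a heavy block $Q$ of rank $j$ is *of the first kind* if more than $1/128$ of it is covered by tiles marked by (a), (b), or (c) with levels in $[(j-2)t,(j+1)t]$. Each level belongs to at most four of these intervals. Hence the expected total relative area of the blocks of the first kind is $O(\gamma)$. This is at most $1/20$ if $\gamma$ is small enough.

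Now let $Q$ be any other heavy block, say a $(u,v)$-cell. At most $3t+1\le4t$ levels are relevant to $Q$. For one of them, say $i$, the tiles marked by (d) cover more than $1/(512t)$ of $Q$.

Let $Q_i$ be the $(\min(u,i),\max(v,i))$-cell containing $Q$. It is the union of the tiles of level $i$ that meet $Q$, and all of these meet $Q$ in the same area. So more than $|Q_i|/(512tA)$ of them are marked by (d). Their dilates lie in $Q_i^*$, and no point belongs to more than sixteen of the dilates. Consequently,
$$\#(N_{s_i-t}\cap Q_i^*)>\frac{|Q_i|}{2^{13}\,tA}=\frac{\nu|Q_i^*|}{9\cdot2^{13}\gamma}\ge C_0\nu|Q_i^*|,\tag{3}$$
provided that $\gamma$ is small enough. This fixes $\gamma$.

For given $Q$ and $i$, we bound the probability of (3) by Lemma 5.1, with
$$P=N_{s_i-t},\qquad\theta=2^{s_i}/q,\qquad G=\gamma q/t.$$
Lemma 4.1(i) gives the hypothesis on $P$, and $G\ge1$ for large $n$. The sides $a\ge b$ of $Q_i^*$ satisfy $ab\ge qA$, $a\ge\ell_i$, and $a/b\le2^m$. Therefore
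$$\nu ab\ge\nu Aq=G,\qquad\nu a\ge\frac{\nu A}{w_i}\ge\frac\gamma t\,2^{s_i}=G\theta .$$
Since $\#P\le\nu$, the probability of (3) is $O(m/\sqrt G)$.

There are $k$ ranks, with at most $4t$ relevant levels for each. So the remaining heavy blocks have expected total relative area
$$O\!\left(\frac{m^2}{\sqrt G}\right)=O\!\left(\sqrt{\frac{t}{\gamma m}}\right).$$
This tends to $0$ as $n\to\infty$, and (II) follows.

It remains to choose $S$ and $z$. To deal with $Z$, put
$$B=2^{-m}\sum_R|R^*\cap Z|,$$
where the sum runs over the tiles of all levels. Each $|R^*\cap Z|$ has expectation at most $36A\delta$, so the expectation of $B$ is at most $36(m+1)A\delta$. By Markov's inequality and (II), we can fix a position of $S$ with
$$H\le1/4\qquad\text{and}\qquad B\le108(m+1)A\delta.$$

Let $z$ be the random point of Lemma 3.1. It lies in no marked tile with probability at least $3/4$. By part (ii) of that lemma and Markov's inequality, with probability at least $1/2$ we have
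$$\sum_{i=0}^m|R_i(z)^*\cap Z|\le128B.$$
Fix a point $z$ with both properties. If the absolute constant $\delta$ is small enough, then $128B\le|T|/8$.

Take coordinates with origin $z$ and axes parallel to the sides of $S$. The rectangle $R_i(z)^*$ contains $\{|x|\le L2^{-i},\ |y|\le L2^{i-m}\}$. So the union of these rectangles contains the hyperbolic cross
$$W=\{(x,y):\ |x|\le L,\ |y|\le L,\ |xy|\le A/2\}.\tag{4}$$
Indeed, for $(x,y)\in W$ it suffices to take the largest $i\le m$ with $|x|\le L2^{-i}$.

The cross $W$ lies in $S^*\subset[0,1]^2$, it misses $N$ by (I), and $|W\cap Z|\le|T|/8$. Finally, $L^2/\lambda=A/2$, so $W$ contains a congruent copy of $T$. □

## 7. ε-Nets for Related Range Spaces

The lower bound also holds for ranges given by a single inequality.

**Theorem 7.1.** *Let $d\ge2$, and let $\mu$ be a nonsingular probability measure on $\mathbb R^d$. Then the conclusion of Theorem 2.1 holds for the ranges $\{f\le0\}$, where $f$ is a polynomial of degree at most four.*

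*Proof.* The projection of $\mu$ to the first two coordinates is nonsingular. By projecting the net as well, we may assume that $d=2$. In the coordinates of (4), put $\rho=A/(2L)$ and
$$V=\{(x,y):\ (x^2+\rho^2)(y^2+\rho^2)\le A^2/4\}.$$
Clearly $V\subset W$, so $V$ misses $N$. On the half-size copy $\frac12T\subset T$ we have $xy\le A/8$ and $x^2+y^2\le L^2/4$. Also $\rho^4\le A^2/16$. Hence $\frac12T\subset V$, and
$$|V\setminus Z|\ge|T|/4-|T|/8=|T|/8.$$
The deduction in Section 2 now applies with $V$ in place of $T'$. □

For finite range spaces, a plain grid or a random point set is enough. The bound holds even for *weak* nets, whose points may be placed anywhere in the plane.

**Theorem 7.2.** *There are absolute constants $c,C>0$ such that the following holds for small ε. Let $X\subset[0,1]^2$ be the regular $M\times M$ grid, where $M\ge C/\varepsilon$. Any set meeting all curved triangles that contain more than $\varepsilon\,\#X$ points of $X$ has at least*
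$$\frac c\varepsilon\cdot\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$$
*points. If instead $X$ consists of independent uniform points, the same holds with probability tending to one as $\#X\to\infty$.*

*Proof.* By Theorem 2.2, a smaller set misses a curved triangle $T'\subset[0,1]^2$ of area greater than $2\varepsilon$. The perimeter of $T'$ is bounded, so the proportion of grid points in it is $|T'|-O(1/M)>\varepsilon$. For random $X$, use the theorem of Vapnik and Chervonenkis [17] that empirical frequencies converge uniformly over a family of finite VC-dimension. □

Danzer's problem is unchanged if convex sets are replaced by triangles, because every plane convex body contains a triangle of comparable area. For curved triangles the answer is negative.

**Theorem 7.3.** *If $Y\subset\mathbb R^2$ meets every curved triangle of area one, then every square of sufficiently large side $R$ contains at least $cR^2\log R/\log\log R$ points of $Y$, where $c>0$ is absolute. In particular, $Y$ has infinite density.*

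*Proof.* A curved triangle of area greater than one contains a curved triangle of area one. Rescale the square to unit size and apply Theorem 2.2. □

The curved side is essential in Theorem 2.2. A convex set of area ε in the unit square contains an $\ell\times w$ rectangle with $\ell\ge w$ and $\ell w=\Omega(\varepsilon)$. Place points at spacing $w/4$ along the lines of a square grid of mesh $\ell/4$. The middle half of the long axis of any such rectangle crosses a grid line, so these $O(1/\varepsilon)$ points meet every congruent copy of the set in the square. A superlinear bound for straight triangles, if there is one, must therefore use an unbounded number of shapes at once.

## References

1. N. Alon, A non-linear lower bound for planar epsilon-nets, *Discrete & Computational Geometry* **47**, 2012, 235–244.
2. J. Balogh and W. Samotij, An efficient container lemma, *Discrete Analysis*, 2020, Paper 17.
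3. J. Balogh and J. Solymosi, On the number of points in general position in the plane, *Discrete Analysis*, 2018, Paper 16.
4. R. P. Bambah and A. C. Woods, On a problem of Danzer, *Pacific Journal of Mathematics* **37**, 1971, 295–301.
5. B. Bollobás, S. Janson, and O. Riordan, On covering by translates of a set, *Random Structures & Algorithms* **38**, 2011, 33–67.
6. B. Bukh, J. Matoušek, and G. Nivasch, Lower bounds for weak epsilon-nets and stair-convexity, *Israel Journal of Mathematics* **182**, 2011, 199–228.
7. H. Davenport, Indefinite binary quadratic forms, and Euclid's algorithm in real quadratic fields, *Proceedings of the London Mathematical Society (2)* **53**, 1951, 65–82.
8. D. Haussler and E. Welzl, ε-Nets and simplex range queries, *Discrete & Computational Geometry* **2**, 1987, 127–151.
9. I. Hoshen and W. Samotij, Optimal lower bounds for epsilon-nets for lines in the plane, arXiv:2608.11457, 2026.
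10. R. Kaufman, On Hausdorff dimension of projections, *Mathematika* **15**, 1968, 153–155.
11. J. Komlós, J. Pach, and G. Woeginger, Almost tight bounds for ε-nets, *Discrete & Computational Geometry* **7**, 1992, 163–173.
12. J. Pach and G. Tardos, Tight lower bounds for the size of epsilon-nets, *Journal of the American Mathematical Society* **26**, 2013, 645–658.
13. K. F. Roth, On irregularities of distribution, *Mathematika* **1**, 1954, 73–79.
14. K. F. Roth, On a problem of Heilbronn, II, *Proceedings of the London Mathematical Society (3)* **25**, 1972, 193–212.
15. A. Seeger, T. Tao, and J. Wright, Singular maximal functions and Radon transforms near $L^1$, *American Journal of Mathematics* **126**, 2004, 607–647.
16. Y. Solomon and B. Weiss, Dense forests and Danzer sets, *Annales Scientifiques de l'École Normale Supérieure* **49**, 2016, 1053–1074.
17. V. N. Vapnik and A. Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, *Theory of Probability and Its Applications* **16**, 1971, 264–280.
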